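# Learning the Pixel Grid from a Few Images

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many images a learner needs in order to discover where its pixels are. Each of $n$ images is a Gaussian random field of smoothness $\nu$, sampled on a $d$-dimensional grid of $p$ pixels, and all images are shuffled by the same unknown permutation. The number of images needed to undo the shuffle exactly has a phase transition at $\nu=1$. For $\nu>1$ it does not grow with $p$: the threshold is $\max\{2d/\nu,\ d/(\nu-1)\}$. For $\nu=1$ the threshold is $2\log p/\log\log p$. For Matérn fields with $\nu<1$ it is of order $\log p$. The upper bounds are attained in polynomial time and the lower bounds hold for every estimator. In particular, a planar image with $\nu>4$ can be reconstructed with high probability, up to rotations and reflections, from its unordered gray levels. For $\nu<1$ we also find the exponent of the best spatial resolution attainable with a fixed number of images.

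## 1 Introduction

Consider a learner who receives images whose pixels have all been shuffled by the same unknown permutation. Can it rediscover the grid, and from how many images? The question arises in calibrating sensor arrays [2, 12] and in choosing receptive fields for neural networks [3]. It also measures the value of the main piece of prior knowledge in a convolutional network. Le Roux, Bengio, Lamblin, Joliveau and Kégl [8] asked whether the two-dimensional structure of images is a strong prior or can be learned from a few examples. In their experiments about a thousand images approximately located about a thousand pixels. To our knowledge, the sample complexity has remained undetermined.

We answer the question for Gaussian images with a power-law spectrum. There are three regimes, which we call smooth, critical and rough. For smooth images a constant number of examples places every pixel correctly as the resolution increases. For critical images the number is sublogarithmic, and we find its leading constant. For rough Matérn images it is logarithmic. In the first two regimes the threshold is attained by an extrapolation procedure that does not know the covariance.

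The closest earlier guarantees require a growing number of samples. Correlation thresholding with a concentration bound uses order $\log p$ samples, as does optimal Gaussian graphical model selection [10]. The results of Whiteley, Gray and Rubin-Delanchy [17] on recovering the latent geometry of a random field are approximate and let the number of draws diverge. Unlabeled sensing [6, 16] can undo a permutation from one sample, but assumes that the signal lies in a known generic subspace. Here there is no such subspace.

Our proofs use several existing techniques. We treat each variable as a point in a space of fixed dimension and count near coincidences, as Hero and Rajaratnam [5] do for sample correlations. Growing a solution from a seed is standard in shotgun assembly [11]. Our variance bounds are forms of local nondeterminism [1, 13], and the exponent $2d/\nu$ is familiar from double points of fractional Brownian fields [15]. The lower bounds use the transposition obstruction from Gaussian matching [4, 7]. The main new step is a rigidity theorem: above the threshold, the only smooth arrangements among the $p!$ candidates are the true one and its rotations and reflections. This holds even when $n\le d$.

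Section 2 describes the model. Section 3 gives the recovery procedure and the thresholds. Section 4 specializes to planar images and draws a consequence for supervised learning. The propositions are proved in the Supplemental Materials.

## 2 Preliminaries

**Image model.** Fix $d\ge1$ and $\nu>0$, and put $s=\nu+d/2$. Let $F$ be a centered stationary Gaussian field on $\mathbb R^d$ whose spectral density satisfies
$$\kappa^{-1}(1+|\xi|^2)^{-s}\le f(\xi)\le\kappa(1+|\xi|^2)^{-s}\tag{2.1}$$
for some constant $\kappa$. The field is *Matérn* if $f(\xi)\propto(\xi_0^2+|\xi|^2)^{-s}$ for some $\xi_0>0$. Its covariance is then a decreasing function of distance [14]. In general we do not assume isotropy.

Let $G=\{1,\dots,m\}^d$ and $p=m^d$. Given independent copies $F_1,\dots,F_n$ of $F$, define
$$X(x)=m^\nu\big(F_1(x/m),\dots,F_n(x/m)\big)\in\mathbb R^n,\qquad x\in\mathbb Z^d.$$
The factor $m^\nu$ only fixes the units. The learner observes
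$$V_i=X(\pi(i)),\qquad i=1,\dots,p,$$
where $\pi$ is a uniformly random bijection from the labels $\{1,\dots,p\}$ to $G$, independent of the fields. All limits are taken as $m\to\infty$.

**Norms and differences.** The Euclidean norm is $|\cdot|$. On $\mathbb R^n$ we also use $\|z\|=|z|/\sqrt n$. Write $\Delta_vg(x)=g(x+v)-g(x)$, and let $e_1,\dots,e_d$ be the coordinate vectors.

**Arrangements.** An *arrangement* is a bijection $a$ from $G$ to the labels. A *symmetry* is one of the $2^dd!$ maps of $G$ generated by reversing and permuting coordinates. For a fixed integer $r$, the *roughness* of an arrangement is
$$\mathcal R(a)=\max_{j}\ \max_{y:\ y,\,y+re_j\in G}\big\|\Delta_{e_j}^rV_{a(\cdot)}(y)\big\|.$$

## 3 Grid recovery

We consider two objectives.

**Exact recovery:** Output an arrangement $a$ such that $\pi\circ a$ is a symmetry. Let $P_*(n,p)$ be the largest success probability of any estimator, even one that knows $f$. It is nondecreasing in $n$.

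**Local recovery at radius $\ell$:** Output a graph on the labels that joins every pair of adjacent pixels and no pair at distance greater than $\ell$.

For exact recovery we use the following procedure.

**Extrapolation procedure of order $r$.** Try every assignment of labels to the corner block $\{1,\dots,r\}^d$. For each assignment, visit the remaining sites in lexicographic order. At site $y$, take the first $j$ with $y_j>r$, and let $a(y)$ be the label whose vector is nearest to
$$\sum_{k=1}^r(-1)^{k+1}\binom rkV_{a(y-ke_j)}.\tag{3.1}$$
Among the completed maps that are bijections, return one of least roughness. If there is none, return any arrangement.

The procedure takes $O(np^{r^d+2})$ arithmetic operations. It has no threshold to tune and does not depend on the units.

### 3.1 Recovery from smooth images

**Proposition 1.** *Let $\nu>1$, let $n$ be fixed, and set*
$$n_c=\max\left\{\frac{2d}{\nu},\ \frac d{\nu-1}\right\}.$$

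*(a) If $n>n_c$, the extrapolation procedure of any fixed order $r>\nu$ achieves exact recovery with probability tending to one.*

*(b) If $n\le2d/\nu$ or $n<d/(\nu-1)$, then $\limsup P_*(n,p)<1$.*

The least sufficient number of images is therefore $\lfloor n_c\rfloor+1$, with one possible exception. When $1<\nu<2$ and $d/(\nu-1)$ is an integer, we do not decide the boundary case $n=n_c$.

The two terms in $n_c$ come from two kinds of ambiguity. In our units a pixel can be predicted from its surroundings with error of order one, so two pixels whose vectors are this close can be exchanged unnoticed. Distant pixels typically differ by $m^\nu$, which gives about $m^{2d-\nu n}$ such pairs. Adjacent pixels typically differ by $m^{\nu-1}$, which gives about $m^{d-(\nu-1)n}$.

Part (a) also holds if arbitrary functions $u_k$, independent of the fields, are added to the $F_k$, provided $|\Delta_v^ru_k|\le K|v|^\nu$ uniformly. Indeed, the small-ball bounds in the proof allow arbitrary means. The images may thus have smooth content that is non-Gaussian and dependent across examples.

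Errors of size $O(m^{-\nu})$ in the gray levels are harmless as well. They change roughness and (3.1) by $O(1)$, which is absorbed in the parameter $t$ of Section A.2. Hence $O(\log p)$ bits per gray level suffice.

### 3.2 Recovery from critical images

At $\nu=1$ the typical difference between adjacent pixels exceeds the prediction error only by a factor $\sqrt{\log m}$. The same procedure still attains the threshold.

**Proposition 2.** *Let $\nu=1$ and fix $0<\varepsilon<1$.*

*(a) If $n\ge(2+\varepsilon)\log p/\log\log p$, the extrapolation procedure of any fixed order $r\ge2$ achieves exact recovery with probability tending to one.*

*(b) If $n\le(2-\varepsilon)\log p/\log\log p$, then $P_*(n,p)\to0$.*

### 3.3 Recovery from rough images

For $\nu<1$ the two scales are comparable, and a logarithmic sample size is unavoidable.

**Proposition 3.** *Let $0<\nu<1$. There are constants $c,C>0$ with the following properties.*

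*(a) If $F$ is Matérn and $n\ge C\log p$, exact recovery is possible in polynomial time with probability tending to one.*

*(b) If $n\le c\log p$, then $P_*(n,p)\to0$.*

Part (a) is the usual thresholding argument. Part (b) shows that knowing the covariance up to a permutation cannot improve its order.

A fixed number of rough images can still reveal which pixels are near each other.

**Proposition 4.** *Let $0<\nu<1$, let $n$ be fixed, and define*
$$\beta_c=\begin{cases}d/(\nu n-d),&n>2d/\nu,\\ 1,&n\le2d/\nu.\end{cases}$$

*(a) If $\beta>\beta_c$, joining all pairs with $\|V_i-V_j\|\le\log m$ achieves local recovery at radius $m^\beta$ with probability tending to one.*

*(b) If $0<\beta<\beta_c$, every procedure fails at radius $m^\beta$ with probability bounded away from zero.*

## 4 Planar images and convolutional learners

Table 1 evaluates Propositions 1–3 for $d=2$.

| $\nu$ | $1/2$ | $1$ | $3/2$ | $7/4$ | $2$ | $5/2$ | $4$ | $>4$ |
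|---|---|---|---|---|---|---|---|---|
| Images | $\Theta(\log p)$ | $\sim\frac{2\log p}{\log\log p}$ | 4 or 5 | 3 | 3 | 2 | 2 | 1 |

*Table 1: Least number of planar Matérn images for which exact recovery has probability tending to one.*

There are tasks on which convolutional networks need far fewer examples than learners that treat the input coordinates symmetrically [9]. In the present model, knowledge of the pixel order alone cannot produce such a separation once the sample size exceeds our thresholds.

**Corollary 1.** *Suppose a learning algorithm receives at least $n$ labeled images from the model, where part (a) of Proposition 1, 2 or 3 applies. Suppose the law of its predictions is unchanged when one symmetry is applied to all training and test images. Then an algorithm that sees only shuffled pixels can reproduce these predictions up to $o(1)$ in total variation, with no additional data and polynomial additional time.*

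*Proof.* Recover an arrangement from the first $n$ inputs, rearrange all images accordingly, and run the given algorithm. With probability $1-o(1)$ it receives the true images moved by one symmetry. ∎

## 5 Conclusions

We have determined how the cost of learning the pixel grid depends on image smoothness. The cost is constant for $\nu>1$, asymptotic to $2\log p/\log\log p$ for $\nu=1$, and of order $\log p$ for Matérn images with $\nu<1$. We have not determined the leading constant for rough images or the boundary case following Proposition 1. Measurement noise much larger than $m^{-\nu}$ also remains to be treated.

# Supplemental Materials

## A Proofs of Propositions

### A.1 Definitions and variance lemma

The letters $c,K$ denote positive constants whose values may change. They may depend on the fixed parameters, including $n$ when it is fixed, but not on $m$, which is taken large. Put
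$$w=\begin{cases}m^{2\nu-2},&\nu>1,\\ \log m,&\nu=1,\\ 1,&\nu<1.\end{cases}$$

A single coordinate $X_1$ of $X$ has spectral density $f_m(\xi)\asymp(m^{-2}+|\xi|^2)^{-s}$. For a finite signed measure $\mu=\sum_jc_j\delta_{x_j}$ on $\mathbb Z^d$, write $\mu(g)=\sum_jc_jg(x_j)$ and $\hat\mu(\xi)=\sum_jc_je^{ix_j\cdot\xi}$. Then
$$\operatorname{sd}(\mu)^2:=\operatorname{Var}\mu(X_1)=\int|\hat\mu|^2f_m.\tag{A.1}$$

A *bump of radius* $\rho\le\sqrt d\,m$ is a function $\varphi((x-z)/\rho)$, where $\varphi$ is smooth, vanishes outside the open unit ball, and has derivatives of orders $0,\dots,\lceil s\rceil$ bounded by a constant. Fix one such profile $\psi$ that equals one on $\{|x|\le1/2\}$. The *plain bump* at $z$ has profile $\psi$. The *tilted bump* in a unit direction $\theta$ has profile $(\theta\cdot x)\psi(x)$.

**Lemma 1.**

*(i) For $1\le|v|\le3\sqrt d\,m$,*
$$\operatorname{Var}\Delta_vX_1(x)\asymp\begin{cases}|v|^2m^{2\nu-2},&\nu>1,\\ |v|^2\log(2+m/|v|),&\nu=1,\\ |v|^{2\nu},&\nu<1.\end{cases}$$

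*(ii) If $r>\nu$, then $\operatorname{Var}\Delta_v^rX_1(x)\le K|v|^{2\nu}$.*

*(iii) If $g$ is a sum of boundedly many bumps of radius $\rho$, then $\operatorname{sd}(\mu)\ge c\rho^\nu|\mu(g)|$. If also $\mu'(g)=0$, the same bound holds for the conditional standard deviation of $\mu(X_1)$ given $\mu'(X_1)$.*

*(iv) Let $\nu\ge1$. Suppose $\sum c_j=0$, $\sum|c_j|\le2^r$, $|\sum c_jx_j|\ge1$, and the support of $\mu$ has diameter at most $m^{1/4}$. Then $\operatorname{sd}(\mu)^2\ge cw$.*

*(v) The covariance matrix $\Sigma$ of $(X_1(x))_{x\in G}$ satisfies $\Sigma\succeq cI$. If $\nu=1$ and $8\le b\le m$ is an integer, the covariance matrix of any finite subfamily of $(\Delta_{e_1}X_1(x))_{x\in b\mathbb Z^d}$ is at least $c(\log b)I$.*

*Proof.* (i) The contribution of $|\xi|\le1/|v|$ to (A.1) is of order
$$|v|^2m^{2\nu-2}\int_0^{m/|v|}u^{d+1}(1+u^2)^{-s}\,du,$$
which has the stated size. The remaining frequencies contribute at most $K|v|^{2\nu}$.

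(ii) The variance is at most $K\int\min\{1,|v||\xi|\}^{2r}|\xi|^{-2\nu-d}\,d\xi\le K|v|^{2\nu}$.

(iii) For one bump, Fourier inversion, the Cauchy–Schwarz inequality and a change of variables give
$$|\mu(g)|^2\le K\operatorname{sd}(\mu)^2\rho^{-2\nu}\int|\hat\varphi(\xi)|^2(\rho^2/m^2+|\xi|^2)^s\,d\xi.$$
The integral is bounded. Sums of bumps follow by the triangle inequality. For the conditional statement, apply the bound to $\mu-\lambda\mu'$ and minimize over $\lambda\in\mathbb R$.

(iv) Translate one support point to the origin and put $z=\sum c_jx_j$. Then $|\hat\mu(\xi)-iz\cdot\xi|\le K\sqrt m\,|\xi|^2$. Hence $|\hat\mu(\xi)|\ge|\xi|/4$ whenever $|z\cdot\xi|\ge|z||\xi|/2$ and $|\xi|\le c/\sqrt m$. Integration over this cone gives
$$\operatorname{sd}(\mu)^2\ge c\int_{1/m}^{c/\sqrt m}u^{1-2\nu}\,du\ge cw.$$

(v) The first statement follows from Parseval's identity, because $f_m\ge c$ on $[-\pi,\pi]^d$.

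For the second, the variance of $\sum_xc_x\Delta_{e_1}X_1(x)$ is $\int|\hat c(\xi)|^2|e^{i\xi_1}-1|^2f_m(\xi)\,d\xi$. Here $\hat c$ has period $2\pi/b$ in each coordinate, and the integral of $|\hat c|^2$ over a period cell is $(2\pi/b)^d\sum c_x^2$. Consider the cells $(2\pi/b)(k+[0,1)^d)$ with $1\le k_1\le b/4$ and $0\le k_j\le k_1$. On such a cell, $|e^{i\xi_1}-1|^2f_m(\xi)\ge c(b/k_1)^d$. There are at least $k_1^{d-1}$ cells for each $k_1$. Summing gives $c\log b\sum c_x^2$. ∎

We also use a small-ball bound. Let an $n\times k$ matrix have independent Gaussian rows with nonsingular covariance $\Gamma$ and arbitrary means. Its columns $Z_1,\dots,Z_k$ satisfy
$$P\Big(\max_j\|Z_j\|\le t\Big)\le\Big((\sqrt e\,t)^k(\det\Gamma)^{-1/2}\Big)^n.\tag{A.2}$$
This is the maximal density times the volume, since $\{\|z\|\le t\}$ has volume at most $(2\pi et^2)^{n/2}$.

### A.2 Proof of Propositions 1(a) and 2(a)

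Set
$$L=r(r+1),\qquad t=K_1\sqrt{1+(\log m)/n},\qquad R=w^\eta,\qquad T=3(LR)^\nu t,$$
where $K_1\ge1$ is a large constant and $\eta>0$ is a small one. Under either proposition, $w\to\infty$ and $t=w^{o(1)}$, and $\nu n$ exceeds $2d$ by at least a positive constant. For small $\eta$ we have $LR\le m^{1/4}$. Let $G^+=\{1-m,\dots,2m\}^d$.

We define three events of probability tending to one and then argue deterministically.

**Smoothness.** Let $E_1$ be the event that
$$\|\Delta_v^rX(x)\|\le t|v|^\nu\quad\text{for all }x\in G^+\text{ and }v\in\mathbb Z^d\text{ with }|v|\le m.$$
A standard Gaussian vector in $\mathbb R^n$ has length greater than $\sqrt n+u$ with probability at most $e^{-u^2/2}$. Lemma 1(ii) and a union bound give $P(E_1)\to1$ when $K_1$ is large.

**Separation.** Let $E_2$ be the event that $\|X(x)-X(y)\|>T$ for all distinct $x,y\in G^+$. Note that $T=w^{\nu\eta+o(1)}$. For $\nu>1$, Lemma 1(i) and (A.2) give
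$$P(E_2^c)\le KT^nm^{d-(\nu-1)n}\sum_{0<|v|\le Km}|v|^{-n}\le KT^n\big(m^{d-(\nu-1)n}+m^{2d-\nu n}\big)\log m.$$
Both exponents of $m$ are negative, so this tends to zero for small $\eta$.

For $\nu=1$, the variance in Lemma 1(i) is at least $c|v|w$. The sum $\sum_{v\ne0}|v|^{-n/2}$ is bounded for large $n$, so
$$P(E_2^c)\le Kp\,(KT^2/w)^{n/2}\le p^{\,1-(1+\varepsilon/2)(1-2\eta)+o(1)}.$$
This also tends to zero for small $\eta$.

**Smooth chains.** A *chain* is a sequence $x_1,\dots,x_L$ of distinct points of $G$, which need not be near one another. Let $A:\mathbb R^L\to\mathbb R^{L-r}$ be the $r$-th difference operator. It is an integer matrix whose kernel consists of the polynomial sequences of degree less than $r$.

Call a chain *smooth* if all $r$-th differences of $X(x_1),\dots,X(x_L)$ have $\|\cdot\|$-norm at most $t$. Let $\rho_1\ge\dots\ge\rho_{L-1}\ge1$ be the edge lengths of a Euclidean minimum spanning tree of its points.

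**Lemma 2.** *A given chain is smooth with probability at most*
$$(Kt^L)^n\,\rho_1^{-\nu n}\prod_{k=2}^{L-1}\rho_k^{-\nu n/2}.$$

*Proof.* Deleting the $k$ longest edges partitions the indices into $k+1$ parts. Two points in different parts are at distance at least $\rho_k$. Otherwise, exchanging a deleted edge for the segment between them would shorten the tree.

Let $J_k$ be one of the two parts created by the $k$-th deletion, and set
$$g_k(x)=1-\prod_{i\in J_k}\big(1-\psi((x-x_i)/\rho_k)\big).$$
This is a sum of at most $2^L$ bumps of radius $\rho_k$, and $g_k(x_i)=\mathbf 1_{J_k}(i)$.

The space $W_k=\operatorname{span}(\mathbf 1,\mathbf 1_{J_1},\dots,\mathbf 1_{J_k})$ consists of the sequences that are constant on each of the $k+1$ parts. Let $S$ be the set of $k$ for which $\dim AW_k>\dim AW_{k-1}$. Since $AW_0=0$ and $W_{L-1}=\mathbb R^L$, we have $|S|=L-r$. Thus $S$ omits exactly $r-1$ of the indices $1,\dots,L-1$.

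If $k\le r$, some part has at least $L/(r+1)=r$ elements. A polynomial of degree less than $r$ that is constant on this part is constant everywhere. So $W_k\cap\ker A$ consists of the constants, and $\dim AW_k=k$. Consequently $\{1,\dots,r\}\subset S$.

The vectors $h_k=A\mathbf 1_{J_k}$, $k\in S$, are the columns of a nonsingular integer matrix $H$. Let $\Gamma$ be the covariance of $A(X_1(x_i))_{i\le L}$. Lemma 1(iii), applied to $g_k$ and $\mu=\sum_i(A^T\theta)_i\delta_{x_i}$, gives
$$|\theta\cdot h_k|\le K\rho_k^{-\nu}(\theta^T\Gamma\theta)^{1/2}\qquad\text{for all }\theta\in\mathbb R^{L-r}.$$
Hence $\Gamma$ is nonsingular and $|\Gamma^{-1/2}h_k|\le K\rho_k^{-\nu}$. Since $|\det H|\ge1$, Hadamard's inequality yields
$$(\det\Gamma)^{-1/2}\le|\det(\Gamma^{-1/2}H)|\le K\prod_{k\in S}\rho_k^{-\nu}.$$

Pair the $r-1$ omitted indices, all greater than $r$, with the indices $2,\dots,r$. Because the $\rho_k$ are nonincreasing and at least one, the last product is at most $\rho_1^{-\nu}\prod_{k\ge2}\rho_k^{-\nu/2}$. Now apply (A.2). ∎

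Call a chain *regular* if $\rho_1\le R$ and all $r$-th differences of the positions $x_1,\dots,x_L$ vanish. Call a pixel *bad* if it lies in a smooth chain that is not regular.

Fix a pixel $z$. A chain through $z$ is determined by the index of $z$, its labeled spanning tree, and the nonzero integer vectors along the edges. There are boundedly many choices of the index, the tree and its longest edge. By Lemma 2, the probability that some chain through $z$ with $\rho_1>R$ is smooth is at most
$$(Kt^L)^n\sum_{|v|>R}|v|^{-\nu n}\Big(\sum_{v\ne0}|v|^{-\nu n/2}\Big)^{L-2}\le(Kt^L)^nR^{d-\nu n}.$$
The sum in parentheses is bounded because $\nu n>2d$.

There are at most $KR^{dL}$ chains through $z$ with $\rho_1\le R$, and each has diameter at most $LR$. If such a chain is not regular, one $r$-th difference of its positions is a nonzero integer vector. By Lemma 1(iv) and (A.2), it is then smooth with probability at most $(Kt/\sqrt w)^n$.

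Therefore $q=\max_zP(z\text{ is bad})$ satisfies, for small $\eta$,
$$R^dq\le(Kt^L)^nR^{2d-\nu n}+KR^{d(L+1)}(Kt/\sqrt w)^n\longrightarrow0.\tag{A.3}$$
Put $b=\lceil4rLR\rceil$, and let $E_3$ be the event that there are fewer than $\lfloor m/b\rfloor^d$ bad pixels. Markov's inequality gives $P(E_3^c)\le KR^dq\to0$.

**Lemma 3 (rigidity).** *On $E_1\cap E_2\cap E_3$, if an arrangement $a$ has $\mathcal R(a)\le t$, then $\sigma=\pi\circ a$ is a symmetry.*

*Proof.* We first find a cube on which $\sigma$ is affine. The grid contains $\lfloor m/b\rfloor^d$ disjoint cubes of side $b$. Since $\sigma$ is a bijection, one of them, $Q$, has no bad pixel in its image.

Any $L$ consecutive sites on an axis-parallel line in $Q$ are mapped by $\sigma$ to a smooth chain, which must therefore be regular. Thus, wherever the differences are defined within $Q$,
$$\Delta_{e_j}^r\sigma=0,\qquad|\Delta_{e_j}\sigma|\le LR,\qquad j=1,\dots,d.$$

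Restrict a coordinate of $\Delta_{e_j}\sigma$ to a line in any direction $e_k$. Differences commute, so the restriction is a polynomial of degree less than $r$. It takes integer values in $[-LR,LR]$ at no fewer than $b-1\ge r(2LR+1)$ sites. Some value is taken $r$ times, so the polynomial is constant. Hence each $\Delta_{e_j}\sigma$ is constant on its domain in $Q$. It follows that $\sigma$ agrees on $Q$ with an integer affine map $\lambda$ satisfying $|\Delta_{e_j}\lambda|\le LR$.

We next extend the agreement. Let $e=\pm e_j$ and $y\in G$, and suppose $\sigma=\lambda$ at the sites $y-e,\dots,y-re$ of $G$. Then $\lambda(y)\in G^+$. Consider the $r$-th differences of $X\circ\sigma$ and $X\circ\lambda$ along $y-re,\dots,y$. The first has norm at most $t$ by assumption, and the second at most $(LR)^\nu t$ by $E_1$. They share all terms except the last, so
$$\|X(\sigma(y))-X(\lambda(y))\|\le t+(LR)^\nu t<T.$$
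By $E_2$, $\sigma(y)=\lambda(y)$. Extending from $Q$ along each axis in turn gives $\sigma=\lambda$ on all of $G$.

Finally, an affine map that permutes $G$ maps the cube $[1,m]^d$ onto itself. It takes edges to edges, so it is a symmetry. ∎

To finish the proof, work on $E_1\cap E_2\cap E_3$ and consider the run of the procedure that starts from the true labels of the corner block. At each step the true vector is within $t$ of (3.1), and every other vector is at distance greater than $T-t>t$. This run therefore produces $\pi^{-1}$, whose roughness is at most $t$. The returned arrangement has no greater roughness, so Lemma 3 applies. ∎

### A.3 Proof of Propositions 3(a) and 4(a)

For a Matérn field with $\nu<1$, monotone convergence in (A.1) shows that $\operatorname{Var}\Delta_vX_1(x)\to c|v|^{2\nu}$ for each fixed $v$. The variance increases with $|v|$. Hence every nonadjacent pair has at least $2^\nu-o(1)$ times the variance of an adjacent pair.

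Choose $\delta>0$ with $(1+\delta)/(1-\delta)<2^\nu$. If $n\ge C\log p$, chi-square concentration shows that, with probability tending to one, every $\|X(x)-X(y)\|^2$ is within a factor $1\pm\delta$ of its mean. The $dm^{d-1}(m-1)$ closest pairs are then exactly the edges of the grid graph.

To obtain coordinates, choose a vertex $o$ of degree $d$. Let $o_1,\dots,o_d$ be the vertices of degree $d$ at graph distance $m-1$ from it. Up to a symmetry, the $j$-th coordinate of label $i$ is
$$1+\tfrac12\big(\operatorname{dist}(i,o)-\operatorname{dist}(i,o_j)+m-1\big).$$
This proves Proposition 3(a).

For Proposition 4(a), adjacent differences have bounded variance, so all adjacent pairs are joined with probability tending to one. If $\beta>1$, no pair is farther apart than $m^\beta$. Otherwise $\nu n>2d$. By Lemma 1(i) and (A.2), the expected number of joined pairs farther apart than $m^\beta$ is then at most
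$$Km^d(\log m)^n\sum_{|v|>m^\beta}|v|^{-\nu n}\le K(\log m)^nm^{d-\beta(\nu n-d)}\longrightarrow0.\qquad∎$$

### A.4 Proof of Propositions 1(b) and 4(b)

By Lemma 1(v) there is a constant $\tau>0$ with $\Sigma\succeq2\tau^2I$. On $G$ we may therefore write
$$X=Y+\tau Z,$$
where $Z$ has independent standard Gaussian entries and is independent of $Y$. The $n$ coordinates of $Y$ are independent centered Gaussian arrays with covariance $\Sigma-\tau^2I$. This matrix lies between $\Sigma/2$ and $\Sigma$, so Lemma 1 also applies to $Y$ on $G$.

**Lemma 4.** *Let $M$ be a set of disjoint pairs of sites, chosen as a function of $Y$. Let $\mathcal H$ be the group generated by the corresponding transpositions. Suppose that, for every $\pi$, no output is correct for two of the bijections $h\circ\pi$, $h\in\mathcal H$. Then every procedure succeeds with probability at most*
$$E\prod_{\{x,y\}\in M}\Phi\!\left(\frac{|Y(x)-Y(y)|}{\sqrt2\,\tau}\right),\tag{A.4}$$
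*where $\Phi$ is the standard normal distribution function. The supposition holds for exact recovery if $|M|\le p/4$. It holds for local recovery at radius $\ell>1$ if $M$ is empty or is one pair at distance at least $2\ell$.*

*Proof.* Reveal $Y$ and the coset $\mathcal H\pi$. What remains unknown is one independent fair bit per pair, specifying which of two known labels occupies which site. Each bit chooses between two Gaussian laws with covariance $\tau^2I$ and means at distance $\sqrt2|Y(x)-Y(y)|$. These tests are independent, so the best probability of guessing all bits is the product in (A.4). By the supposition, a correct output determines all bits.

For exact recovery, an output that is correct twice would make a nonidentity element of $\mathcal H$ a symmetry. Such an element fixes at least $p/2$ sites, whereas a nonidentity symmetry fixes at most $m^{d-1}$.

For local recovery with $M=\{\{x,y\}\}$, the labels at $x$ and at a neighbor of $x$ must be joined. After the transposition they are at distance at least $2\ell-1>\ell$. ∎

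For fixed $n$ it now suffices to find, with probability at least $c$, a suitable pair with $\|Y(x)-Y(y)\|\le1$. We let $M$ consist of the first such pair, or be empty if there is none. Then (A.4) is bounded away from one. In each case below, $N$ counts such pairs in a given family, and we use
$$P(N>0)\ge(EN)^2/EN^2.\tag{A.5}$$

**Adjacent pairs.** Suppose $\nu>1$ and $(\nu-1)n<d$. Use the pairs $\{x,x+e_1\}\subset G$ with $x\in4\mathbb Z^d$. By Lemma 1(i), $EN\asymp m^{d-(\nu-1)n}\to\infty$.

Take two such pairs with base points $x,x'$ at distance $u\ge4$. The tilted bump at $x'$ of radius $u/2$ and direction $e_1$ vanishes on the first pair and has difference $2/u$ on the second. By Lemma 1(iii), the second difference has conditional standard deviation at least $cu^{\nu-1}$ given the first. By (A.2),
$$E[N(N-1)]\le K\,EN\sum_{0<|v|\le Km}|v|^{-(\nu-1)n}\le K(EN)^2.$$
Thus $P(N>0)\ge c$.

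**Distant pairs.** We treat two cases together:

- $\nu>1$, $n\le2d/\nu$ and $\ell=m/4$;
- $\nu<1$ and $\ell=m^\beta$, with $0<\beta<\beta_c$.

Use the pairs $(x,y)\in G^2$ with $y-x\in[2\ell,3\ell]^d$. Their number is of order $m^d\ell^d$, and their differences have variance of order $\ell^{2\nu}$. Hence
$$EN\asymp m^d\ell^{d-\nu n}.$$
This is bounded below in the first case and grows as a positive power of $m$ in the second.

Take distinct pairs $(x,y)$ and $(x',y')$. Put $u=\max\{|x-x'|,|y-y'|\}$ and $\rho=\min\{u,\ell\}$, and call two points near if their distance is less than $\rho$. The points $x'$ and $y'$ cannot be near the same point, since $|x'-y'|\ge2\ell$. They cannot be near $x$ and $y$ respectively, by the definition of $u$. They cannot be near $y$ and $x$ respectively, because both $y-x$ and $y'-x'$ have first coordinate at least $2\ell$.

So one of $x',y'$ is at distance at least $\rho$ from the other three points. A plain bump there shows that the second difference has conditional standard deviation at least $c\rho^\nu$ given the first.

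When $\nu>1$ and $u<\ell/2$ this can be improved. Say $u=|x-x'|$, the other case being symmetric. The tilted bump at $x$ of radius $\ell$, directed toward $x'$, vanishes at $x,y,y'$ and equals $u/\ell$ at $x'$. In all cases the conditional standard deviation is therefore at least
$$c\,\ell^\nu\min\{1,u/\ell\}^\gamma,\qquad\gamma=\min\{\nu,1\}.$$
Applying (A.2) and summing over the second pair gives
$$\frac{E[N(N-1)]}{EN}\le K\,EN+K\ell^{(\gamma-\nu)n}\sum_{z\in\mathbb Z^{2d},\ 0<|z|\le2\ell}|z|^{-\gamma n}.$$

If $\nu>1$, then $n<2d$ and the last term is at most $K\ell^{2d-\nu n}$. If $\nu<1$, it is at most $K(\ell^{2d-\nu n}+\log m)$. Both bounds are at most $K\,EN$, so (A.5) gives $P(N>0)\ge c$.

Lemma 4 now proves Propositions 1(b) and 4(b). ∎

### A.5 Proof of Propositions 2(b) and 3(b)

By monotonicity we may take $n$ to be the largest integer allowed, so that $n\to\infty$. Fix $0<\eta<1$ and put $b=\lceil m^\eta\rceil$. Let $M$ consist of the pairs $\{x,x+e_1\}\subset G$ with $x\in b\mathbb Z^d$. Then $|M|\asymp p^{1-\eta}$, and Lemma 4 applies.

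Write $D_x=Y(x+e_1)-Y(x)$. In each coordinate, these differences have variances at most $Kw$ and covariance matrix at least $cwI$, by Lemma 1(i) and (v). Hence
$$D_x=U_x+\zeta_x,$$
where the $\zeta_x$ are independent $N(0,cwI_n)$ vectors. The array $U$ is centered Gaussian and independent of $\zeta$, and its $n$ coordinates are independent and identically distributed.

The average of $\|U_x\|^2$ over the pairs is a mean of $n$ independent variables, each with mean $O(w)$ and second moment $O(w^2)$. By Chebyshev's inequality it is at most $Kw$ with probability $1-O(1/n)$. On that event at least half of the pairs have $\|U_x\|^2\le2Kw$.

For each of these pairs, the conditional density of $D_x$ given $U$ is at least $e^{-Kn}w^{-n/2}$ throughout $[-1,1]^n$. On this cube we also have $1-\Phi(|D_x|/(\sqrt2\tau))\ge e^{-Kn}$. The $D_x$ are independent given $U$, so (A.4) yields
$$P_*(n,p)\le\frac Kn+\exp\!\big(-c\,p^{1-\eta}e^{-Kn}w^{-n/2}\big).\tag{A.6}$$

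If $\nu=1$, take $\eta=\varepsilon/4$. Then $e^{Kn}=p^{o(1)}$ and $w^{n/2}\le p^{1-\varepsilon/2}$, so (A.6) tends to zero. This proves Proposition 2(b).

If $\nu<1$, take $\eta=1/2$. Now $w=1$, and (A.6) tends to zero for $n=\lfloor(\log p)/(4K)\rfloor$. This proves Proposition 3(b). ∎

## References

[1] S. M. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.*, 1973.

[2] A. Censi and D. Scaramuzza. Calibration by correlation using metric embedding from nonmetric similarities. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013.

[3] A. Coates and A. Y. Ng. Selecting receptive fields in deep networks. *NIPS*, 2011.

[4] O. E. Dai, D. Cullina and N. Kiyavash. Database alignment with Gaussian features. *AISTATS*, 2019.

[5] A. Hero and B. Rajaratnam. Large-scale correlation screening. *J. Amer. Statist. Assoc.*, 2011.

[6] D. Hsu, K. Shi and X. Sun. Linear regression without correspondence. *NIPS*, 2017.

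[7] D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. *SODA*, 2022.

[8] N. Le Roux, Y. Bengio, P. Lamblin, M. Joliveau and B. Kégl. Learning the 2-D topology of images. *NIPS*, 2007.

[9] Z. Li, Y. Zhang and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.

[10] S. Misra, M. Vuffray and A. Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. *COLT*, 2020.

[11] E. Mossel and N. Ross. Shotgun assembly of labeled graphs. *IEEE Trans. Netw. Sci. Eng.*, 2019.

[12] D. Pierce and B. Kuipers. Map learning with uninterpreted sensors and effectors. *Artificial Intelligence*, 1997.

[13] L. D. Pitt. Local times for Gaussian vector fields. *Indiana Univ. Math. J.*, 1978.

[14] M. L. Stein. *Interpolation of Spatial Data*. Springer, 1999.

[15] M. Talagrand. Multiple points of trajectories of multiparameter fractional Brownian motion. *Probab. Theory Related Fields*, 1998.

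[16] J. Unnikrishnan, S. Haghighatshoar and M. Vetterli. Unlabeled sensing with random linear measurements. *IEEE Trans. Inform. Theory*, 2018.

[17] N. Whiteley, A. Gray and P. Rubin-Delanchy. Statistical exploration of the manifold hypothesis. arXiv:2208.11665.
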